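# Unavoidable Ties in Impartial Trimmed k-means under a Change of Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k\ge 2$, and consider a distribution on a separable uniformly convex Banach space which is non-degenerate in $d$ directions, for instance any density on $\mathbb R^d$. We show that it has at least $d$ different trimmed $k$-means for some equivalent norm, obtained by rescaling the squared norm and adding a quadratic form of rank at most two. This holds for every continuous, strictly increasing score function and every trimming level, with a moment condition if nothing is trimmed. For $k=2$ and the quadratic score, the number $d$ is optimal at every trimming level. In particular, beyond dimension one, no affine invariant condition on a density can ensure the uniqueness assumed in the consistency theory. Consequences for estimation in Hilbert spaces are obtained.

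*Key words:* Cluster Analysis, Functional Data, Impartial Trimming, Uniqueness, Borsuk–Ulam Theorem.

## 1 Introduction

We study to what extent the uniqueness hypothesis in the theory of impartial trimmed $k$-means (ITkM) can be verified or removed. The setting covers both multivariate and functional data.

ITkM, introduced in [6], chooses $k$ centers together with a proportion $\alpha$ of the data to be discarded. Cuesta-Albertos and Fraiman [5] extended it to uniformly convex Banach spaces, one motivation being that many different norms are reasonable for comparing curves. They proved consistency of the exact estimate and of an approximate one whose centers are sample points. Like Pollard's theorem for $k$-means [14], both results assume that the population solution is unique.

On the real line, without trimming, a log-concave density and a convex score guarantee uniqueness [11, 16]. Remark 3.6 in [5] points out that a satisfactory criterion is missing already for two untrimmed groups in the plane, and the difficulty is still reported in [15]. Uniqueness of $k$-means has been characterized through the asymptotic behavior of the empirical objective in [3]. Its behavior under perturbations of the distribution is studied, for Fréchet means, in [10].

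The examples of non-uniqueness that we know rely on symmetry, as with spherical laws (see [9]), or on a specially tuned distribution. We show that no special distribution is needed. The results are the following.

- For $k\ge2$, every distribution that is non-degenerate in $d$ directions has at least $d$ trimmed $k$-means after a suitable rank-two change of norm. A moment condition is required only if $\alpha=0$. In a Hilbert space the change of norm is a linear transformation of the data. Thus neither log-concavity nor any other affine invariant property of densities gives uniqueness in dimension two or more.
- For $k=2$, the quadratic score and every $\alpha$, there is a density on $\mathbb R^d$ with at most $d$ solutions for every Euclidean norm.
- In a Hilbert space, with quadratic score, $\alpha>0$ and an atomless distribution of full support, the exact estimate almost surely accumulates at every solution.
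- In a Hilbert space, under a density assumption in $d$ directions, no estimator can single out a solution with probability appreciably above $1/d$, uniformly over the linear images of the distribution.

The main argument is topological. We attach a point of the unit circle to each solution by means of a discriminant, and then apply a Borsuk–Ulam theorem of Dold [7]. Related obstructions have been used to rule out continuous canonical forms of point clouds [8] and replicable learning rules [4]. Connections between Borsuk–Ulam theorems and trigonometric polynomials are developed in [1]. We are not aware of an earlier lower bound of this kind for the number of $k$-means, trimmed or not.

Section 2 describes the parameters and the family of norms. Section 3 states the lower bound and its consequences, and Section 4 gives the extremal example. All proofs are in the Appendix.

Throughout, $(E,\|\cdot\|)$ is a separable, uniformly convex, real Banach space and $P$ is a Borel probability on $E$. The open ball with center $h$ and radius $r$ is $B(h,r)$, and $TP$ is the image of $P$ under a map $T$. Sets of $k$ points converge if their points do after a relabeling. We always take $k\ge2$ and $d\ge2$.

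## 2 Trimmed k-means and changes of norm

### 2.1 Parameters and estimates

Fix $\alpha\in[0,1)$ and a continuous, strictly increasing score $\Phi:[0,\infty)\to[0,\infty)$. When $\alpha=0$ we assume throughout that

$$\int\Phi(c+c\|x\|)\,P(dx)<\infty\quad\text{for every }c>0. \tag{1}$$

Let $\mathcal P_\alpha$ be the set of measurable $\tau:E\to[0,1]$ with $\int\tau\,dP\ge1-\alpha$. The trimmed integral of a measurable $u\ge 0$ is

$$J(u):=\inf_{\tau\in\mathcal P_\alpha}\int u\tau\,dP=\int_0^\infty\big(P[u>t]-\alpha\big)^+dt=\sup_{s\ge0}\Big\{\int\min(u,s)\,dP-\alpha s\Big\}. \tag{2}$$

Indeed, $\int_{u>t}\tau\,dP\ge(P[u>t]-\alpha)^+$, with equality for all $t$ when $\tau$ keeps mass $1-\alpha$ on the lowest values of $u$. The expression in braces equals $\int_0^s(P[u>t]-\alpha)\,dt$.

For a continuous seminorm $N$ and a finite set $H\subset E$, put

$$D_N(H,P):=J\Big(\Phi\big[\min_{h\in H}N(\,\cdot-h)\big]\Big).$$

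If $N$ is an equivalent uniformly convex norm, a *trimmed $k$-mean of $P$ for $N$* is a minimizer of $D_N(\cdot,P)$ among sets with at most $k$ points. It exists by Theorem 3.2 in [5]. We omit $N$ when it is the norm of $E$.

Let $P_n$ be the empirical distribution of an independent sample of size $n$. The *exact estimate* $H^k_{P_n}$ is a trimmed $k$-mean of $P_n$. The *approximate estimate* $\widehat H^k_{P_n}$ of [5] minimizes $D(\cdot,P_n)$ among sets of $k$ sample points.

### 2.2 Rank-two changes of norm

We use the following notion of non-degeneracy in $d$ directions.

**Condition $C(d)$.** There exist $f_1,\dots,f_d\in E^*$ such that every non-trivial real linear combination $f$ of them satisfies $P[f\in Z]<1-\alpha$ for each set $Z\subset\mathbb R$ with at most $k-1$ points.

Let $\mathbb S$ be the unit sphere of $\mathbb C^d$. For $z\in\mathbb S$ and $\varepsilon\ge0$, define

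$$\ell_z(x):=\sum_{j=1}^dz_jf_j(x),\qquad \|x\|_{\varepsilon,z}:=\big(\varepsilon^2\|x\|^2+|\ell_z(x)|^2\big)^{1/2}. \tag{3}$$

The added term is the sum of the squares of two real linear features of $x$. For curves, if the $f_j$ are averages over $d$ time windows, these features are two weighted sums of those averages.

For $\varepsilon>0$, (3) is an equivalent norm. It is uniformly convex, because $x\mapsto(\varepsilon x,\ell_z(x))$ is an isometry into the $\ell^2$-sum of $E$ and the Euclidean plane. Hence all these norms fall within the framework of [5].

If $E$ is a Hilbert space and $\varepsilon>0$ is fixed, then $\|x\|_{\varepsilon,z}=\|T_zx\|$ for a unique positive self-adjoint operator $T_z$. This operator is invertible and continuous in $z$, and $T_z-\varepsilon\,\mathrm{Id}$ has rank at most two. It maps the trimmed $k$-means of $P$ for $\|\cdot\|_{\varepsilon,z}$ bijectively onto those of $T_zP$ for the original norm.

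## 3 Non-uniqueness and Asymptotic Results

Condition $C(d)$ is mild.

**Proposition 3.1** *Condition $C(d)$ holds in each of the following cases.*

*(a) $\dim E\ge d$ and every closed affine hyperplane has probability zero.*

*(b) Every affine subspace of dimension at most $d+k-3$ has probability less than $1-\alpha$.*

The main result is the following.

**Theorem 3.2 (Unavoidable ties)** *Let $k\ge2$ and $\alpha\in[0,1)$. Let $P$ satisfy $C(d)$, and also (1) if $\alpha=0$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, there exists $z\in\mathbb S$ for which $P$ has at least $d$ different trimmed $k$-means for the norm $\|\cdot\|_{\varepsilon,z}$.*

For functional data it is typical that no finite-dimensional affine subspace carries mass $1-\alpha$. The theorem then applies to every $d$, so the number of solutions is unbounded as the norm varies. By Section 2.2 we also have the following.

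**Corollary 3.3** *Let $E$ be a Hilbert space and $k\ge2$. Suppose that a class of distributions is closed under invertible bounded linear maps and contains one distribution satisfying the hypotheses of Theorem 3.2. Then it contains a distribution with at least $d$ trimmed $k$-means.*

Without uniqueness, Remark 3.6 in [5] observes that adherence values of the estimates are still population solutions. The next result is a converse for the exact estimate. For untrimmed $k$-means and finitely supported distributions, instability in the presence of ties was proved in [2].

**Theorem 3.4 (Oscillation of the exact estimate)** *Let $E$ be a Hilbert space, $\Phi(t)=t^2$ and $\alpha\in(0,1)$. Let $P$ be atomless with support $E$. With probability one, every trimmed $k$-mean of $P$ is an adherence value, in norm, of $\{H^k_{P_n}\}_n$, however the empirical minimizers are chosen.*

Suppose in addition that $\dim E\ge d$ and that $P$ vanishes on closed hyperplanes, as a finite mixture of Gaussian laws with injective covariances does. Then, for samples from a suitable $T_zP$, the exact estimate almost surely has at least $d$ adherence values. The conclusion of Theorem 3.3 in [5] therefore fails for some linear image of every such distribution.

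The next bound applies to all estimators, including measurable versions of both estimates in [5], and to every score.

**Theorem 3.5 (No estimator singles out a solution)** *Let $E$ be a Hilbert space and $k\ge2$, and assume (1) if $\alpha=0$. Let $F\subset E$ be a $d$-dimensional subspace such that, under $P$, the component in $F$ has a conditional Lebesgue density given the component in $F^\perp$. Take $f_1,\dots,f_d$ to be orthonormal coordinates on $F$, so that $C(d)$ holds, and fix a sufficiently small $\varepsilon>0$.*

*For every $\beta>0$ there is $\delta>0$ with the following property. For every $n$ and every Borel estimator $G_n:E^n\to E^k$, there is $z\in\mathbb S$ such that, for a sample from $T_zP$,*

$$\Pr\big[G_n\text{ is within }\delta\text{ of }H\big]\le\frac1d+\beta\quad\text{for every trimmed }k\text{-mean }H\text{ of }T_zP.$$

Here "within $\delta$" refers to each center, after a relabeling. The assumption holds for every density on $\mathbb R^d$. It also holds for finite Gaussian mixtures with a common covariance, with $F$ spanned by $d$ eigenvectors having positive eigenvalues. The theorem does not prevent $G_n$ from being close to a solution that changes with the sample.

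**Remark 3.6** Theorem 3.2 needs both $k\ge2$ and some non-degeneracy. Take $\alpha=0$ and $\Phi(t)=t^2$. For $k=1$ the objective is strictly convex for every uniformly convex norm. For any $k$, a log-concave density on a line has a unique solution for every Hilbert norm, by [11, 16].

The norm in Theorem 3.2 depends on $P$, and it may be exceptional. In the case singled out in [5], log-concavity gives uniqueness for almost every Euclidean norm, although by Theorem 3.2 it never does so for all of them.

**Proposition 3.7** *Let $k=2$, $\alpha=0$ and $\Phi(t)=t^2$, and let $P$ have a log-concave density on $\mathbb R^d$. For Lebesgue-almost every positive definite matrix $A$, the 2-mean of $P$ for the norm $(x^{\top}Ax)^{1/2}$ is unique.*

## 4 An extremal example: a density with at most d solutions

Euclidean norms on $\mathbb R^d$ depend on $d(d+1)/2$ parameters, so one might expect that many more than $d$ ties could be forced. This is not so.

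Let $e_1,\dots,e_d$ be the canonical basis. Let $Y$ be uniform on the standard Euclidean ball with center $0$ and radius $\eta:=1/(100\sqrt d)$, and write $\mathcal L$ for the law of a random vector. For a large number $R$, put

$$w_j=R^{-2j},\quad Q_j=\mathcal L\big(R^j(e_j+Y)\big)\quad(1\le j\le d),\qquad w_0=1-\sum_{j=1}^dw_j,\quad Q_0=\mathcal L(Y).$$

With $M=R^{d+1}$ and $\kappa=R^{-2d-3}$, define

$$Q=\sum_{j=0}^dw_jQ_j,\qquad \nu=\kappa\,\mathcal L(MY)+\alpha\,\mathcal L(MY/\kappa),\qquad P=(1-\alpha-\kappa)Q+\nu. \tag{4}$$

The distribution $Q$ has a main group at the origin and $d$ satellite groups at very different scales. The diffuse part $\nu$ absorbs the trimming. The proof shows that an optimal pair has one center in the main group and the other near one satellite, and that each satellite accounts for at most one solution.

**Theorem 4.1 (Sharpness)** *Let $k=2$, $\Phi(t)=t^2$ and $\alpha\in[0,1)$. If $R$ is large enough, depending only on $d$ and $\alpha$, the distribution (4) has at most $d$ trimmed 2-means for every Euclidean norm on $\mathbb R^d$.*

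Together with Theorem 3.2, this gives, for the quadratic score and every $\alpha\in[0,1)$,

$$\min_P\ \sup_N\ \#\{\text{trimmed 2-means of }P\text{ for }N\}=d.$$

Here $P$ ranges over the densities on $\mathbb R^d$ with finite second moment, and $N$ over the Euclidean norms. We have not determined whether $d$ is optimal when $k\ge3$.

## 5 Appendix. Proofs

PROOF OF PROPOSITION 3.1.- In case (a), any $d$ linearly independent functionals will do.

In case (b), take a sequence $\{g_m\}$ in the unit ball of $E^*$ which separates points. Put $f_i=\sum_m2^{-m}N_{im}g_m$, with independent standard normal $N_{im}$. If $y_1,\dots,y_d$ are linearly independent, the rows of the matrix $(f_i(y_j))$ are independent non-degenerate Gaussian vectors, so the matrix is almost surely invertible.

Let $X_1,X_2,\dots$ be a sample from $P$, independent of the $N_{im}$. By Fubini's theorem we can fix values of $f_1,\dots,f_d$ with the following property: almost surely, $(f_i(y_j))$ is invertible whenever $y_1,\dots,y_d$ are linearly independent differences of sample points.

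Suppose that a non-trivial combination $f$ takes at most $k-1$ values on a closed set of mass at least $1-\alpha$. Almost surely, the closure of the sample points lying in this set also has mass at least $1-\alpha$. By (b), they include $d+k-1$ affinely independent points. Grouping these by the value of $f$ gives at least $d$ linearly independent differences annihilated by $f$, a contradiction. •

We now assume the hypotheses of Theorem 3.2 and write $D_{\varepsilon,z}(H)$ for the objective associated with (3). For the empty set we use the constant loss $\sup\Phi$. We need three facts.

**(F1)** *If $u\le\liminf u_n$ pointwise, then $J(u)\le\liminf J(u_n)$.*

This follows from (2) and Fatou's lemma.

**(F2)** *For a fixed non-empty $H$, $D_{\varepsilon,z}(H)$ is finite and continuous in $(\varepsilon,z)\in[0,\infty)\times\mathbb S$.*

Along a convergent sequence of parameters the losses converge pointwise, so their tail probabilities converge for almost every $t$. The losses are bounded by $\Phi(c+c\|x\|)$ for some $c$, and this function has a finite trimmed integral. Apply dominated convergence in (2).

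**(F3)** *If $\#G\le k-1$, $\varepsilon\ge0$ and $z\in\mathbb S$, there is $H$ with $\#H\le k$ and $D_{\varepsilon,z}(H)<D_{\varepsilon,z}(G)$.*

If $G=\emptyset$, take $H=\{0\}$. Otherwise let $\tau$ be an optimal trimming function for $G$. One of $\operatorname{Re}\ell_z$, $\operatorname{Im}\ell_z$ is a non-trivial combination of the $f_j$, so $P[\ell_z\in\ell_z(G)]<1-\alpha$. Hence $\tau\,dP$ charges the set of points at positive $\|\cdot\|_{\varepsilon,z}$-distance from $G$.

By separability, there is a point $x$ at distance $3\rho>0$ from $G$ such that $\tau\,dP$ charges $\{\|\cdot-x\|_{\varepsilon,z}<\rho\}$. Adding $x$ to $G$ strictly lowers the loss on this set and raises it nowhere. This proves (F3). In particular, every trimmed $k$-mean has exactly $k$ points.

**Lemma 5.1** *Let $(\varepsilon_n,z_n)\to(\varepsilon,z)$ with $\varepsilon_n>0$, and let $H_n$ be a trimmed $k$-mean for $\|\cdot\|_{\varepsilon_n,z_n}$.*

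*(i) If $\varepsilon=0$, then $\ell_{z_n}(H_n)$ has $k$ points for all large $n$.*

*(ii) If $\varepsilon>0$, then a subsequence of $\{H_n\}$ converges weakly to a trimmed $k$-mean for $\|\cdot\|_{\varepsilon,z}$.*

PROOF.- Suppose that a finite set $G$ satisfies, along a subsequence,

$$\liminf_n\min_{h\in H_n}\|x-h\|_{\varepsilon_n,z_n}\ge\min_{g\in G}\|x-g\|_{\varepsilon,z}\quad\text{for all }x\in E. \tag{5}$$

By (F1), optimality and (F2), every non-empty $H$ with $\#H\le k$ then satisfies

$$D_{\varepsilon,z}(G)\le\liminf_nD_{\varepsilon_n,z_n}(H_n)\le\lim_nD_{\varepsilon_n,z_n}(H)=D_{\varepsilon,z}(H).$$

By (F3), this forces $\#G\ge k$.

(i) Suppose that $\#\ell_{z_n}(H_n)\le k-1$ along a subsequence. Passing to a further subsequence, each of these points converges in $\mathbb C$ or tends to infinity. Project the finite limits orthogonally onto the real subspace $\ell_z(E)\subset\mathbb C$. This does not increase their distances to any $\ell_z(x)$. Let $G$ consist of one preimage under $\ell_z$ of each projected point. Since $\|\cdot\|_{\varepsilon_n,z_n}\ge|\ell_{z_n}|$, (5) holds with $\#G\le k-1$, a contradiction.

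(ii) By reflexivity, along a subsequence each of the $k$ centers converges weakly or tends to infinity in norm. Let $G$ be the set of weak limits. Weak lower semicontinuity of the norm gives (5). So $G$ is optimal and has $k$ points, and no center escapes. •

We use Dold's theorem [7] in the following form. If a cyclic group of prime order acts freely and orthogonally on the spheres $S^m$ and $S^{m'}$, and there is a continuous equivariant map $S^m\to S^{m'}$, then $m\le m'$.

**Lemma 5.2** *Let $q\ge1$ be an integer. Let $b=(b_1,\dots,b_{d-1}):\mathbb S\to\mathbb C^{d-1}$ be continuous, with $b_j(\omega z)=\omega^{jq}b_j(z)$ whenever $|\omega|=1$. Then $b$ has a zero.*

PROOF.- Take a prime $p>q(d-1)$. The $p$-th roots of unity act freely on $\mathbb S=S^{2d-1}$ by multiplication. They also act freely on $S^{2d-3}\subset\mathbb C^{d-1}$ by $(y_j)\mapsto(\omega^{jq}y_j)$. If $b$ had no zero, $b/|b|$ would contradict Dold's theorem. •

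PROOF OF THEOREM 3.2.- Put $q=k(k-1)$. For $H=\{h_1,\dots,h_k\}$ consider the discriminant

$$\Delta_z(H):=\prod_{i\ne j}\ell_z(h_i-h_j).$$

It does not depend on the labeling, and $\Delta_{\omega z}(H)=\omega^q\Delta_z(H)$. By Lemma 5.1(i) and compactness of $\mathbb S$, there is $\varepsilon_0>0$ such that $\Delta_z(H)\ne0$ whenever $0<\varepsilon\le\varepsilon_0$ and $H$ is optimal for $\|\cdot\|_{\varepsilon,z}$. Fix such an $\varepsilon$ and define a non-empty subset of the unit circle by

$$\Xi(z):=\big\{\Delta_z(H)/|\Delta_z(H)|:\ H\text{ is a trimmed }k\text{-mean for }\|\cdot\|_{\varepsilon,z}\big\}.$$

The map $\Xi$ has two properties. First, $z$ and $\omega z$ define the same norm, so

$$\Xi(\omega z)=\omega^q\,\Xi(z)\qquad(|\omega|=1). \tag{6}$$

Second, its graph is closed. This follows from Lemma 5.1(ii), because $\Delta_{z_n}(H_n)\to\Delta_z(H)$ when $z_n\to z$ and $H_n\to H$ weakly.

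It suffices to show that $\#\Xi(z)\ge d$ for some $z$. Suppose instead that $\#\Xi(z)\le d-1$ for all $z$. For a fixed $z$, expand on the unit circle

$$\prod_{\xi'\in\Xi(z)}|\xi-\xi'|^2=a_0-\operatorname{Re}\sum_{j=1}^{d-1}\overline{a_j}\,\xi^j.$$

The constant $a_0$ is the mean of the left side, so it is positive. Therefore

$$\operatorname{Re}\sum_{j=1}^{d-1}\overline{a_j}\,\xi^j>0\quad\text{for all }\xi\in\Xi(z). \tag{7}$$

Since the graph is closed and the circle is compact, the same coefficients satisfy (7) at all points of a neighborhood of $z$. Condition (7) is convex in the coefficients. A finite partition of unity thus gives continuous functions $a_j(z)$ which satisfy (7) at every $z\in\mathbb S$.

Now average with respect to the uniform probability on the circle:

$$b_j(z):=\int\omega^{-jq}a_j(\omega z)\,d\omega.$$

These functions satisfy the hypotheses of Lemma 5.2. However, for any $z$ and $\xi\in\Xi(z)$, (6) and (7) give

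$$\operatorname{Re}\sum_j\overline{b_j(z)}\,\xi^j=\int\operatorname{Re}\sum_j\overline{a_j(\omega z)}\,(\omega^q\xi)^j\,d\omega>0.$$

So $b$ has no zero, a contradiction. •

PROOF OF THEOREM 3.4.- We show that a perturbation of $P$ of size $n^{-1/2}$ makes the estimate choose any prescribed solution, and then transfer this to $P$.

Write $u_H=\operatorname{dist}(\cdot,H)^2$ and $I=\min_HD(H,P)$, where $H$ always has at most $k$ points. Since $P$ is atomless, $I>0$. For a probability $Q$, put

$$L(H,s,Q):=\int\min(u_H,s)\,dQ-\alpha s,$$

so that $D(H,Q)=\sup_{s\ge0}L(H,s,Q)$ by (2).

*Step 1: localization.* There is $K\ge1$ such that

$$H\not\subset B(0,K)\ \Longrightarrow\ \max_{s\le K}L(H,s,P)=J(\min(u_H,K))\ge I+1/K. \tag{8}$$

Otherwise there are sets $H_m\not\subset B(0,m)$ with $J(\min(u_{H_m},m))<I+1/m$. As in Lemma 5.1(ii), their weak limits along a subsequence form a set $G$ with $\#G\le k-1$ and $D(G,P)\le I$. This contradicts (F3), whose proof for a norm only requires $P[G]<1-\alpha$.

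Choose $K'$ with $P[B(0,K')]>1-\alpha$, and let $s_0=(K+K')^2\ge K$. If $H\subset B(0,K)$ and $Q[B(0,K')]\ge1-\alpha$, the supremum defining $D(H,Q)$ is attained in $[0,s_0]$. For $Q=P$, call a maximizer $s_H$. Then $s_H\ge L(H,s_H,P)\ge I$.

*Step 2: a uniform deviation bound.* There is $C_0=C_0(k,s_0)$ such that, for every $Q$ with empirical distribution $Q_n$,

$$\mathbb E\sup_{H,\ s\le s_0}|L(H,s,Q_n)-L(H,s,Q)|\le C_0n^{-1/2}. \tag{9}$$

Indeed, the Gaussian kernel is positive definite, so $e^{-\|x-h\|^2}=\langle\psi(x),\psi(h)\rangle$ for a map $\psi$ into the unit sphere of a Hilbert space. Hence

$$\min(u_H(x),s)=-\log\max\big\{e^{-s},\langle\psi(x),\psi(h_1)\rangle,\dots,\langle\psi(x),\psi(h_k)\rangle\big\}.$$

By Cauchy–Schwarz, each of the $k+1$ classes inside the maximum has Rademacher average at most $n^{-1/2}$. Moreover, $\max(a,b)=(a+b+|a-b|)/2$, and $-\log$ is Lipschitz on $[e^{-s_0},1]$. Symmetrization and the contraction principle [12, Theorem 4.12] give (9).

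*Step 3: the perturbation.* Fix a solution $H_0=\{h_1,\dots,h_k\}$. By (8), it lies in $B(0,K)$. Take $\rho>0$ with $\rho^2\le I$ and $4\rho<\min_{i\ne j}\|h_i-h_j\|$. Call $H$ *close* if it meets every ball $B(h_j,2\rho)$. Since $P$ has full support, we can define

$$Q:=\frac{1-\alpha}k\sum_{j=1}^kP\big[\,\cdot\mid B(h_j,\rho/\sqrt{2k})\big]+\alpha P\big[\,\cdot\mid\|x\|>K+\sqrt{s_0}\big].$$

This probability has a bounded density with respect to $P$. Let $\gamma=(1-\alpha)\rho^2/(2k)$. Then $L(H_0,s,Q)\le\gamma$ for every $s$.

If $H\subset B(0,K)$ is not close, then $\min(u_H,s_H)\ge\rho^2$ on one of the $k$ small balls, and $u_H\ge s_H$ on the far region. Thus $L(H,s_H,Q)\ge2\gamma$.

Put $P^\theta=(1-\theta)P+\theta Q$. For all small $\theta>0$ and every $H$ which is not close,

$$\max_{s\le s_0}L(H,s,P^\theta)\ge(1-\theta)I+2\theta\gamma,\qquad \max_{s\le s_0}L(H_0,s,P^\theta)\le(1-\theta)I+\theta\gamma. \tag{10}$$

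When $H\not\subset B(0,K)$, the first inequality follows from (8) and the bound $L(H,s,Q)\ge-K$ for $s\le K$.

*Step 4: return to $P$.* Let $A_n$ be the event that $D(H_0,P_n)$ is smaller than the infimum of $D(H,P_n)$ over the sets that are not close. Take $\theta=t/\sqrt n$ with $t=8C_0/\gamma$, and sample from $P^\theta$.

By Markov's inequality, the supremum in (9) is less than $\theta\gamma/2$ with probability at least $3/4$. Also $P_n[B(0,K')]\ge1-\alpha$ with probability tending to one. By (10), $A_n$ has probability at least $1/2$ for large $n$.

With $\chi^2=\int(dQ/dP-1)^2dP$, Cauchy–Schwarz now gives

$$\tfrac14\le P^{\otimes n}[A_n]\,(1+\theta^2\chi^2)^n\le P^{\otimes n}[A_n]\,e^{t^2\chi^2}.$$

So, under $P$, the event $\limsup A_n$ has positive probability. It is invariant under finite permutations of the sample, and therefore has probability one by the Hewitt–Savage law. On this event, for infinitely many $n$, all empirical minimizers are close.

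Finally, let $\rho\to0$ along a sequence, and let $H_0$ range over a countable dense family of solutions. The result follows because the set of adherence values is closed. •

PROOF OF THEOREM 3.5.- Take $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ as in the proof of Theorem 3.2. The operator $T_z$ equals $\varepsilon\,\mathrm{Id}$ on $F^\perp$, and acts on $F$ by an invertible matrix continuous in $z$. Invertible linear changes of variables act continuously on $L^1(F)$. Applying this to the conditional densities and using dominated convergence, we see that $z\mapsto T_zP$ is continuous in total variation.

By Lemma 5.1(ii) and compactness of $\mathbb S$, the solutions $H$ for the norms $\|\cdot\|_{\varepsilon,z}$ are uniformly bounded, and they satisfy $|\Delta_z(H)|\ge2c$ for some $c>0$ independent of $z$.

Put $\Delta=\Delta_z(T_z^{-1}G_n)$, $W=\min(1,|\Delta|/c)$ and $U=\Delta/|\Delta|$, with $U=1$ if $\Delta=0$. Define

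$$b_j(z):=\mathbb E_z[WU^j],\qquad 1\le j\le d-1,$$

where $\mathbb E_z$ refers to sampling from $T_zP$. The integrand is bounded and, for each sample, continuous in $z$. Hence $b$ is continuous. Since $T_{\omega z}=T_z$, we have $b_j(\omega z)=\omega^{jq}b_j(z)$. Lemma 5.2 gives a point $z$ with $b(z)=0$.

Let $H$ be a trimmed $k$-mean of $T_zP$, and let $\xi$ be the phase of $\Delta_z(T_z^{-1}H)$. Expanding the square, all off-diagonal terms have mean zero, so

$$\mathbb E_z\Big[W\,\Big|\sum_{j=0}^{d-1}(U/\xi)^j\Big|^2\Big]=d\,\mathbb E_z[W]\le d.$$

By the uniform bounds above and $\|T_z^{-1}\|\le1/\varepsilon$, we can choose $\delta>0$, independent of $z$, $H$, $n$ and $G_n$, such that the integrand is at least $d^2/(1+d\beta)$ whenever $G_n$ is within $\delta$ of $H$. Markov's inequality ends the proof. •

PROOF OF PROPOSITION 3.7.- Assume that $P$ is centered. For a Borel set $S$ with $p=P[S]\in(0,1)$, let $v_S=\int_Sx\,dP/\sqrt{p(1-p)}$. These vectors form a bounded set, by Cauchy–Schwarz. The partition $\{S,S^c\}$, with its cell means as centers, has cost $\int x^\top Ax\,dP-v_S^\top Av_S$. Thus every 2-mean is the pair of cell means of a set $S$ attaining

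$$\Lambda(A):=\sup_Sv_S^\top Av_S.$$

The function $\Lambda$ is finite and convex on the symmetric matrices, so it is differentiable almost everywhere. Fix a positive definite point of differentiability $A$. For each maximizer $S$, the matrix $v_Sv_S^\top$ is a subgradient at $A$. Hence $v_S=\pm v$ for a single vector $v\ne0$.

The real variable $Z=v^\top Ax$ has a log-concave density. A partition $\{S,S^c\}$ reduces its variance by $(v^\top Av_S)^2\le\Lambda(A)^2$, with equality for every maximizer. So every maximizer is an optimal partition for $Z$. Its conditional means therefore form a 2-mean of $Z$, and it agrees almost surely with the corresponding nearest-center partition.

A log-concave density on the line has a unique 2-mean [11, 16]. Hence $\{S,S^c\}$ is unique up to null sets. •

PROOF OF THEOREM 4.1.- Rescaling the norm does not change the solutions. So let $\|x\|^2=x^\top Ax$ with $\operatorname{tr}A=1$. Distances and balls refer to this norm, and $|\cdot|$ is the standard one. Then

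$$\|x\|\le|x|,\qquad \sigma:=\max_j\|e_j\|\ge d^{-1/2},\qquad \eta\le\sigma/100.$$

The positive constants $c,C$, the $O(\cdot)$ terms and the required size of $R$ depend only on $d$ and $\alpha$.

For a vector $v\ne0$, the variable $v^\top Y$ has a density bounded by $C/|v|$. We call this the *slab bound*. Since $A$ has an eigenvalue at least $1/d$, a ball of radius $r$ lies in a slab of standard width $2r\sqrt d$. Therefore

$$\nu[B(h,r)]\le C\kappa r/M\quad\text{for all }h\text{ and }r. \tag{11}$$

Let $H$ be a trimmed 2-mean, and let $r$ be the least radius with $P[\operatorname{dist}(\cdot,H)\le r]\ge1-\alpha$. Since $P$ has a density, the indicator $\tau$ of this set has integral $1-\alpha$ and is an optimal trimming function. Write $V(G)=\int\operatorname{dist}(x,G)^2\,dQ$.

*Step 1: $H$ is almost optimal for $Q$.* Let $\#G\le2$ and $\operatorname{dist}(0,G)\le M$. Discarding the component $\alpha\,\mathcal L(MY/\kappa)$ gives

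$$D(H,P)\le D(G,P)\le(1-\alpha-\kappa)V(G)+4\kappa M^2=(1-\alpha-\kappa)V(G)+4/R. \tag{12}$$

The choice $G=\{0\}$ shows that $D(H,P)\le C$.

Suppose that $\operatorname{dist}(0,H)>K+1$ for a constant $K$. By (11), for large $R$,

$$P[\operatorname{dist}(\cdot,H)\le K]\le 1-w_0+C\kappa K/M\le(1-\alpha)/2.$$

Then $D(H,P)\ge(1-\alpha)K^2/2$, which is impossible if $K$ is large. Hence $\operatorname{dist}(0,H)\le C$.

It follows that $r\le2M$. On the other hand, the retained set must have $\nu$-mass at least $\kappa$, so $r\ge cM$ by (11). The support of $Q$ lies in $B(0,2R^d)$, and thus

$$cM\le r\le2M,\qquad \tau=1\text{ on }\operatorname{supp}Q,\qquad\int\tau\,d\nu=\kappa. \tag{13}$$

In particular $D(H,P)\ge(1-\alpha-\kappa)V(H)$, and (12) yields

$$V(H)\le V(G)+O(1/R)\quad\text{whenever }\#G\le2\text{ and }\operatorname{dist}(0,G)\le M. \tag{14}$$

Taking $G=\{0,R^je_j\}$ with $\|e_j\|=\sigma$, we obtain

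$$V(H)\le V(\{0\})-\sigma^2+O(1/R). \tag{15}$$

*Step 2: $H$ selects one satellite.* Write $H=\{a,b\}$, and let $S$ be the half-space of points nearer to $b$. Label the centers so that $p:=Q[S]\le1/2$. Put $m_S=\int_Sx\,dQ$ and $m=\int x\,dQ=O(1/R)$. If $p=0$, then $V(H)\ge V(\{0\})-\|m\|^2$, contrary to (15). So $p>0$, and

$$V(H)=V(\{0\})-\frac{\|m_S\|^2}p-\frac{\|m-m_S\|^2}{1-p}+p\Big\|b-\frac{m_S}p\Big\|^2+(1-p)\Big\|a-\frac{m-m_S}{1-p}\Big\|^2. \tag{16}$$

Since $m_S=O(1)$, (15) and (16) give

$$\frac{\|m_S\|^2}{p(1-p)}\ge\sigma^2-O(1/R). \tag{17}$$

Let $\theta_j=Q_j[S]$, $\lambda_j=w_j\theta_j/p$ and $t_j=\sqrt{\lambda_j\theta_j}$. All of these lie in $[0,1]$. For some vectors $y_j$ with $|y_j|\le\eta$,

$$\frac{m_S}{\sqrt p}=\lambda_0\sqrt p\,y_0+\sum_{j=1}^dt_j(e_j+y_j).$$

If $1\le j<l$, then $t_j^2t_l^2\le\theta_j\lambda_l\le w_l/w_j\le R^{-2}$. Let $i\ge1$ be an index with the largest $t_i$. Then $t_j\le R^{-1/2}$ for all other $j\ge1$, so

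$$\frac{m_S}{\sqrt p}=t_i(e_i+y_i)+\lambda_0\sqrt p\,y_0+O(R^{-1/2}). \tag{18}$$

From (17), (18) and $p\le1/2$ we first get $t_i\ge1/2$. Hence $p=\theta_i^2w_i/t_i^2\le4R^{-2i}$. Using (17) and (18) again,

$$t_i(\|e_i\|+\eta)\ge\sigma-O(R^{-1/2}).$$

For large $R$ this implies $\|e_i\|\ge0.98\,\sigma$ and $t_i^2\ge0.98$. Therefore $\lambda_i,\theta_i\ge0.98$ and $p\ge0.98R^{-2i}$, and (18) becomes

$$m_S/p=\lambda_iR^i(e_i+y_i)+O(R^{i-1/2}).$$

Apply (14) to the pair of cell means $G=\{m_S/p,\ (m-m_S)/(1-p)\}$. It shows that the last two terms in (16) are $O(1/R)$. We conclude that

$$\|e_i\|\ge0.98\,\sigma,\qquad\|a\|\le1,\qquad\|b-R^ie_i\|\le0.04\,\sigma R^i. \tag{19}$$

Say that $H$ has *type $i$* if (19) holds. In that case, for large $R$, the supports of $Q_0,\dots,Q_{i-1}$ are strictly nearer to $a$, and the support of $Q_i$ is strictly nearer to $b$.

*Step 3: there is at most one solution of each type.* We use a margin argument, in the spirit of [13]. Let $H=\{a,b\}$ and $H'=\{a',b'\}$ be solutions of type $i$, with primes marking the objects associated with $H'$. Put

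$$\zeta=\max(\|a-a'\|,\|b-b'\|)\le R^i,\qquad u=\operatorname{dist}(\cdot,H)^2,\qquad g(x)=\|x-a\|^2-\|x-b\|^2.$$

By optimality, $a$ and $b$ are the means of their cells under $\tau\,dP$. Both cells have mass at least $cR^{-2i}$. If we keep these cells and this trimming but use the centers $a',b'$, the cost therefore increases by at least $cR^{-2i}\zeta^2$. Since $H'$ is also optimal, this gives

$$cR^{-2i}\zeta^2\le\int_{gg'<0}|g'|\,\tau\,dP+\int u'(\tau-\tau')\,dP. \tag{20}$$

Consider the first integral. On $\{gg'<0\}$,

$$|g|+|g'|=|g-g'|\le C(\|x\|+R^i)\zeta.$$

The function $g$ is affine with gradient $2A(b-a)$. By (19), the $i$-th coordinate of this gradient is at least $cR^i$. We treat the components of $P$ separately.

- The components $Q_j$ with $j\le i$ contribute nothing.
- For $j>i$, the slab bound gives $Q_j[|g|\le CR^j\zeta]\le C\zeta R^{-i}$. The contribution is at most $Cw_jR^{j-i}\zeta^2\le CR^{-2i-1}\zeta^2$.
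- On the retained set, $\|x\|\le3M$. The slab bound gives $\nu[|g|\le CM\zeta]\le C\kappa\zeta R^{-i}$. The contribution of $\nu$ is at most $C\kappa MR^{-i}\zeta^2\le CR^{-2i-2}\zeta^2$.

The second integral in (20) equals $\int(u'-r'^2)(\tau-\tau')\,dP$, because $\tau$ and $\tau'$ have the same integral. By (13), only $\nu$ contributes to it. Since $|\sqrt u-\sqrt{u'}|\le\zeta$, we have $|r-r'|\le\zeta$. So on $\{\tau\ne\tau'\}$,

$$|\sqrt{u'}-r'|\le2\zeta\qquad\text{and}\qquad|u'-r'^2|\le CM\zeta.$$

Up to null sets, $\{\tau\ne\tau'\}$ is thus contained in the two shells $B(h,r'+2\zeta)\setminus B(h,r'-2\zeta)$, $h\in H'$.

The ball $B=B(h,r'-2\zeta)$ is convex and contains $B(0,cM)$. Hence $B(h,r'+2\zeta)\subset(1+C\zeta/M)B$. The density of $\nu$ is non-increasing along rays from the origin, so $\nu[tB]\le t^d\nu[B]$ for $t\ge1$. Also $\nu[B]\le\kappa$, by (13). Each shell therefore has $\nu$-mass at most $C\kappa\zeta/M$, and the second integral is at most $C\kappa\zeta^2\le CR^{-2i-3}\zeta^2$.

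Inequality (20) now reads $c\zeta^2\le C\zeta^2/R$. For large $R$ this forces $\zeta=0$. Every solution has one of $d$ types, so there are at most $d$ solutions. •
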